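# Sharp convergence conditions for Kellogg-type fixed-point methods for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-splitting iteration of Balani and Beik for the absolute value equation (AVE) $Ax-|x|=b$. Their norm condition is replaced by a strictly weaker pseudospectral one, under which the iteration converges R-linearly from every initial guess whenever the AVE is solvable, uniquely or not. The new condition is necessary and sufficient for convergence on a family of transformed problems that inherits the old condition. For two classes of symmetric problems we find exact bounds on the relaxation parameter, and one of these classes contains AVEs with exponentially many isolated solutions. For splittings of HSS type, with symmetric part at least $I$ and the relaxation parameter in a stated range, we find the exact worst-case threshold for the shift. Finally, convergent triangular splittings are constructed whenever $\|A^{-1}\|<1$.

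**Key words.** Absolute value equation, Kellogg-type iteration, Splitting, Pseudospectrum, Convergence factor.

**AMS subject classifications.** 65F10, 65H10, 90C33.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we seek a solution of the absolute value equation

$$Ax-|x|=b,\tag{1.1}$$

where $|x|$ is taken entrywise. This problem is closely related to linear complementarity. It has a unique solution for every $b$ if $\|A^{-1}\|<1$ [12].

Starting from two splittings $A=M_1-N_1=M_2-N_2$ and a real parameter $\tau$, Balani and Beik [2] proposed the Kellogg-type method

$$\begin{cases}x^{(k+1)}=M_1^{-1}(N_2y^{(k)}+z^{(k)}+b),\\ y^{(k+1)}=M_2^{-1}N_1x^{(k+1)},\\ z^{(k+1)}=\tau|u^{(k+1)}|+(1-\tau)|u^{(k)}|,\end{cases}\qquad u^{(k)}:=x^{(k)}+y^{(k)}.\tag{1.2}$$

Their scaling parameter has been absorbed into $z^{(k)}$. Put

$$\alpha=\|M_1^{-1}N_2\|,\quad\beta=\|M_2^{-1}N_1\|,\quad\delta=\|M_1^{-1}\|,\quad\chi=|2\tau-1|,\quad\bar\chi=\max\{1,\chi\}.$$

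Their main result [2, Theorem 2.4] gives convergence under hypotheses equivalent to

$$\alpha\beta+(1+\beta)\delta\bar\chi<1.\tag{1.3}$$

We shall see that (1.3) forces $\|A^{-1}\|<1$. A full treatment of problems with several solutions is left open in [2].

Similar norm conditions are known for Newton-based splitting methods [18], and Li and Chen [9] weakened them. For solvable problems with $\|A^{-1}\|\le1$, Chen, Yu and Han [3] proved linear convergence of Douglas–Rachford methods, which solve systems with $A$ itself. Wang and Xia [15] gave a convergent predictor-corrector method for solvable problems with $A+A^T\succeq2I$, and a linear rate when this inequality is strict. Among methods based on the HSS splitting [1], Picard–HSS [14] relies on sufficiently many inner steps, and the analysis in [19] is local.

In this paper, we assume that $M_1+M_2-A$ is nonsingular, which (1.3) implies, and attach a compact set $\Lambda\subset\mathbb C$ to (1.2). Theorem 2.5 shows that (1.2) converges R-linearly on every solvable AVE if all points of $\Lambda$ other than $1$ have modulus less than one. It also shows that this is the weakest possible hypothesis among those preserved, as (1.3) is, by duplicating the problem and premultiplying by a matrix $U$ with $\|U^{-1}\|\le1$. Theorems 2.8–2.11 give explicit results for symmetric, HSS-type and triangular splittings, under the assumptions stated there.

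Several of our tools are classical. Part (ii) of Theorem 2.5 is a small-gain argument [17] with exponential weights, in the spirit of [8]. Part (iii) adapts the construction behind the complex stability radius [5]. Part (i) treats the limiting case, where the gain may equal one and the small-gain argument no longer applies.

Section 2 contains the results and their proofs. Section 3 evaluates them on examples, and Section 4 records what remains open.

Throughout, $\|\cdot\|$ is the 2-norm, $\rho$ is the spectral radius, $\mathbb D$ is the open unit disc, and $\mathbf 1$ is the vector of ones. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. We write $\Delta a_k=a_k-a_{k-1}$ and $F(x)=Ax-|x|-b$, and $\Sigma$ is the solution set of (1.1). The *convergence factor* of a sequence $u^{(k)}\to x^*$ is $\limsup_k\|u^{(k)}-x^*\|^{1/k}$, and convergence is *R-linear* if this factor is less than one.

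We call (1.2) *globally convergent* if it converges for every $b$ with $\Sigma\ne\emptyset$ and every initial triple. The normalization $z^{(0)}=|u^{(0)}|$ used in [2] is not imposed.

## 2. Main results

We first reduce (1.2) to a single recurrence. Let $X=M_1^{-1}N_2$, $Y=M_2^{-1}N_1$ and $S=M_1+M_2-A$. Direct multiplication gives

$$S=M_2(I+Y),\qquad A(I+Y)=M_1(I-XY).\tag{2.4}$$

Hence $S$ is nonsingular whenever $\rho(XY)<1$, and in particular under (1.3). **We assume throughout that $S$ is nonsingular**, and set

$$Q=M_1S^{-1}M_2=M_1(I+Y)^{-1},\qquad H=I-Q^{-1}A=(I+Y)XY(I+Y)^{-1}.$$

**Proposition 2.1.** *The iterates of (1.2) satisfy*

$$Q\Delta u^{(k+1)}+Au^{(k)}=b+\tau|u^{(k)}|+(1-\tau)|u^{(k-1)}|,\qquad k\ge1.\tag{2.5}$$

*Every pair $(u^{(0)},u^{(1)})$ arises from some initial triple. The triples converge if and only if $u^{(k)}$ converges, and then its limit solves (1.1).*

*Proof.* For $k\ge1$ we have $y^{(k)}=Yx^{(k)}$ and $u^{(k)}=(I+Y)x^{(k)}$. By (2.4), the first line of (1.2) reads $M_1\Delta x^{(k+1)}=b+z^{(k)}-Au^{(k)}$, which is (2.5). Once $u^{(0)}$ is fixed, any $x^{(1)}$ is obtained by choosing $z^{(0)}$. The remaining claims follow from (2.5) and the invertibility of $I+Y$. ∎

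If $N_2$ is nonsingular, one can choose $y^{(0)}$ instead of $z^{(0)}$. In that case every pair also arises from a normalized triple.

For complex $\zeta\ne0$, define

$$T(\zeta)=(\zeta-1)Q+A=Q(\zeta I-H),\qquad\varphi(\zeta)=\tau+\frac{1-\tau}{\zeta},$$

and put $G(\zeta)=\varphi(\zeta)T(\zeta)^{-1}$ where the inverse exists. We have $\varphi(1)=1$, $|\varphi(-1)|=\chi$ and

$$|\varphi(re^{2i\theta})|^2=\varphi(r)^2\cos^2\theta+\varphi(-r)^2\sin^2\theta.\tag{2.6}$$

Let

$$\Lambda=\{0\}\cup\{\zeta\ne0:\ \sigma_{\min}(T(\zeta))\le|\varphi(\zeta)|\},\qquad r_*=\max_{\zeta\in\Lambda}|\zeta|.$$

The set $\Lambda$ is compact and contains the eigenvalues of $H$. Our condition is

$$\Lambda\subset\mathbb D\cup\{1\}.\tag{2.7}$$

Three lemmas are needed for the main theorem.

**Lemma 2.2.** *If $\rho(H)<r$ and $\|G(\zeta)\|\le1$ for $|\zeta|=r$, then $r_*\le r$. In particular, (2.7) holds if $\rho(H)<1$ and $\|G(\zeta)\|<1$ for $|\zeta|=1$, $\zeta\ne1$.*

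*Proof.* The function $\zeta G(\zeta)$ is analytic for $|\zeta|\ge r$, including at infinity. The maximum principle gives $\|G(\zeta)\|\le r/|\zeta|$ there. ∎

**Lemma 2.3.** *Let $\ell\ge1$ be an integer and $\eta>0$. There is an integer $J$ with the following property. Every sequence $(a_k)_{k\ge1}$ in the closed unit ball of $\mathbb R^n$ with $\sum_{k>\ell}\|\Delta^\ell a_k\|^2\le1$ satisfies $\|\Delta a_k\|+\|\Delta a_{k+1}\|<\eta$ for some $2\le k\le J$.*

*Proof.* If a sequence $c_k$ is bounded and $\Delta^2c_k\to0$, then $p\Delta c_k=c_{k+p}-c_k+o(1)$ for each fixed $p$. Thus $\limsup\|\Delta c_k\|\le2\sup\|c_k\|/p$, and so $\Delta c_k\to0$. Applying this repeatedly shows that $\Delta a_k\to0$ for every sequence in the statement.

These sequences form a compact set in the product topology. It is covered by the open sets $\{\|\Delta a_k\|+\|\Delta a_{k+1}\|<\eta\}$, $k\ge2$. A finite subcover gives $J$. ∎

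**Lemma 2.4.** *If $\Sigma\neq\emptyset$ and $u^{(k)}$ is a bounded sequence satisfying (2.5), then there is $C$ such that*

$$\operatorname{dist}(u^{(k)},\Sigma)\le C\big(\|\Delta u^{(k)}\|+\|\Delta u^{(k+1)}\|\big),\qquad k\ge1.$$

*Proof.* We recall the standard bound $\operatorname{dist}(x,\Sigma)\le C\|F(x)\|$ on a compact set. In a closed orthant that meets $\Sigma$, the map $F$ is affine and this is Hoffman's bound [6]. In any other closed orthant, $\|F\|$ is bounded away from zero on the compact set. Now use

$$F(u^{(k)})=-Q\Delta u^{(k+1)}+(\tau-1)\big(|u^{(k)}|-|u^{(k-1)}|\big),\tag{2.8}$$

which is a rearrangement of (2.5). ∎

Let $\mathcal F$ be the family of triples

$$\big(U(I_2\otimes A),\ U(I_2\otimes M_1),\ U(I_2\otimes M_2)\big),\qquad U\in\mathbb R^{2n\times2n},\quad\|U^{-1}\|\le1,$$

all used with the same $\tau$. Passing to a member of $\mathcal F$ preserves $\alpha$ and $\beta$ and does not increase $\delta$, so it preserves (1.3). It replaces $T(\zeta)$ by $U(I_2\otimes T(\zeta))$, so it does not enlarge $\Lambda$.

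**Theorem 2.5.** *Let $S$ be nonsingular and $\tau\in\mathbb R$.*

*(i) If (2.7) holds and (1.1) is solvable, then $u^{(k)}$ converges R-linearly to a solution from every initial triple.*

*(ii) If $r_*<1$, then (1.1) has a unique solution for every $b$, and the convergence factor is at most $r_*$.*

*(iii) The method is globally convergent for every member of $\mathcal F$ if and only if (2.7) holds. If $r_*<1$, the factor $r_*$ is attained for some member of $\mathcal F$.*

*Proof.* Fix $x^*\in\Sigma$ and put

$$e_k=u^{(k)}-x^*,\qquad d_k=|u^{(k)}|-|x^*|,\qquad E=\|e_0\|+\|e_1\|.$$

Then $\|d_k\|\le\|e_k\|$, and (2.5) becomes $e_{k+1}=He_k+Q^{-1}(\tau d_k+(1-\tau)d_{k-1})$. Writing $G(\zeta)=\sum_{j\ge1}G_j\zeta^{-j}$, we obtain

$$e_k=f_k+\sum_{j=1}^{k-1}G_{k-j}d_j,\qquad k\ge1,\tag{2.9}$$

where $f_1=e_1$ and $f_k=H^{k-1}e_1+(1-\tau)H^{k-2}Q^{-1}d_0$ for $k\ge2$. For each $q>\rho(H)$ there is $C$ with $\|G_k\|\le Cq^k$ and $\|f_k\|\le Cq^kE$.

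*Part (ii).* Since $1\notin\Lambda$, we have $\sigma_{\min}(A)>1$, so the solution exists and is unique. Let $r_*<r<1$. Then $\rho(H)<r$ and $\vartheta:=\max_{|\zeta|=r}\|G(\zeta)\|<1$. Multiply (2.9) by $r^{-k}$ and apply Parseval's identity to the truncated convolution. This gives

$$(1-\vartheta)\Big(\sum_{k=1}^Kr^{-2k}\|e_k\|^2\Big)^{1/2}\le\Big(\sum_{k\ge1}r^{-2k}\|f_k\|^2\Big)^{1/2}<\infty$$

for every $K$. Hence $e_k=O(r^k)$.

*Part (i).* If $1$ were an eigenvalue of $H$, it would be an interior point of $\Lambda$, because $\varphi(1)=1$. Therefore (2.7) gives $\rho(H)<1$, and we fix $q\in(\rho(H),1)$.

On the unit circle the eigenvalues of $I-G^*G$ lie in $[0,1]$, so the least of them is at least $\det(I-G^*G)$. This determinant is real analytic in $\arg\zeta$ and positive for $\zeta\neq1$. It can therefore vanish only to finite order at $1$. Thus there are $\varepsilon>0$ and an integer $\ell\ge1$ with

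$$I-G(\zeta)^*G(\zeta)\succeq\varepsilon|\zeta-1|^{2\ell}I,\qquad|\zeta|=1.\tag{2.10}$$

We claim that, with $C_0$ depending only on $A$, $Q$ and $\tau$,

$$\sup_{k\ge0}\|e_k\|\le C_0E,\qquad\sum_{k>\ell}\|\Delta^\ell e_k\|^2\le C_0^2E^2.\tag{2.11}$$

Fix $K\geq1$. Let $\tilde d_k=d_k$ for $1\le k\le K$, and $\tilde d_k=0$ for all other integers $k$. Put

$$g_k=\sum_{j<k}G_{k-j}\tilde d_j,\qquad\Gamma^2=\sum_{k\in\mathbb Z}\|\Delta^\ell\tilde d_k\|^2.$$

By (2.9), $g_k=e_k-f_k$ for $1\le k\le K$. Parseval's identity and (2.10) give

$$\varepsilon\Gamma^2\le\sum_k\big(\|\tilde d_k\|^2-\|g_k\|^2\big)\le\sum_{k=1}^K\big(\|e_k\|^2-\|e_k-f_k\|^2\big)\le2\sum_{k=1}^K\|f_k\|\,\|e_k\|.$$

Summing $\Delta^\ell\tilde d$ a total of $\ell$ times gives $\|\tilde d_k\|\le k^\ell\Gamma$ for $k\ge1$. Hence (2.9) yields $\|e_k\|\le C(E+k^\ell\Gamma)$ for $1\le k\le K$. Since $\|f_k\|\le Cq^kE$, it follows that $\Gamma^2\le CE(E+\Gamma)$. Therefore $\Gamma\le CE$, with $C$ independent of $K$.

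Now $\Delta^\ell\tilde d_{K+\ell}=(-1)^\ell d_K$, so $\|d_K\|\le CE$ for every $K$. With (2.9), this proves the first bound in (2.11). Since $\|G\|\le1$ on the unit circle, we also have $\sum_k\|\Delta^\ell g_k\|^2\le\Gamma^2$. Using $e_k=f_k+g_k$ for $1\le k\le K$ and letting $K\to\infty$ proves the second bound.

Next define

$$E_j=\min_{x\in\Sigma}\big(\|u^{(j)}-x\|+\|u^{(j+1)}-x\|\big).$$

If some $E_j$ is zero, the sequence is constant from then on. Otherwise, apply (2.11) to the sequence restarted at $j$, taking $x^*$ to be a minimizer in $E_j$. Lemma 2.3 provides $k\in[j+2,j+J]$ with

$$\|\Delta u^{(k)}\|+\|\Delta u^{(k+1)}\|\le\eta C_0E_j.$$

The whole sequence is bounded, so Lemma 2.4 gives

$$E_k\le2\operatorname{dist}(u^{(k)},\Sigma)+\|\Delta u^{(k+1)}\|\le C_1\eta E_j,$$

where $C_1$ is independent of $j$ and $\eta$. Choose $\eta=1/(2C_1)$. Then for each $i$ there is $k_i\le iJ$ with $E_{k_i}\le2^{-i}E_0$. Applying (2.11) from the index $k_i$ gives

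$$\|u^{(k)}-u^{(l)}\|\le2^{1-i}C_0E_0,\qquad k,l\ge iJ.$$

The sequence therefore converges R-linearly, and its limit lies in $\Sigma$ by Proposition 2.1.

*Part (iii).* Sufficiency follows from (i), applied to each member of $\mathcal F$.

For the other claims, let $\zeta\in\Lambda$ with $0<|\zeta|\le1$ and $\zeta\ne1$. If $T(\zeta)$ is singular and $\varphi(\zeta)\ne0$, then $\zeta$ is interior to $\Lambda$. In that case we move it slightly, keeping its modulus, so that $T(\zeta)$ becomes nonsingular. In all cases there are now unit vectors $v,w\in\mathbb C^n$ and $t\in(0,1]$ with $T(\zeta)v=t\varphi(\zeta)w$.

Choose a unitary matrix $W_1+iW_2$, with $W_1,W_2$ real, that maps $w$ to $v$. Put

$$U=\frac1t\begin{bmatrix}W_1&-W_2\\W_2&W_1\end{bmatrix},\qquad\hat v=\begin{bmatrix}v\\-iv\end{bmatrix}.$$

Then $\|U^{-1}\|=t$ and $U(I_2\otimes T(\zeta))\hat v=\varphi(\zeta)\hat v$. The vectors $u^{(k)}=\mathbf 1+\operatorname{Re}(\zeta^k\hat v)$ satisfy $\|u^{(k)}-\mathbf 1\|=|\zeta|^k$, so they are nonnegative. Consequently they satisfy (2.5) for this member of $\mathcal F$, with $b$ chosen so that $\mathbf 1$ is a solution. If $|\zeta|=r_*<1$, their convergence factor is $r_*$. If $|\zeta|=1$, they do not converge.

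It remains to treat the case where (2.7) fails although $\Lambda$ meets the unit circle at most at $1$. As in part (i), $H$ then has no eigenvalue on that circle. Lemma 2.2 forces $\rho(H)>1$. Let $\Pi_s$ and $\Pi_u$ be the spectral projections of $H$ for the eigenvalues inside and outside the circle.

Take $U=tI$ with $t\ge1$, take $b=0$, and keep the second block equal to zero. In the first block, start from $u^{(0)}=0$ and a real nonzero $u^{(1)}\in\operatorname{range}\Pi_u$. Suppose that $s=\sup_k\|u^{(k)}\|$ is finite. Then $u^{(k+1)}=Hu^{(k)}+p_k$ with $\|p_k\|\le Cs/t$, and

$$u^{(k)}=\sum_{j=1}^{k-1}H^{k-1-j}\Pi_sp_j-\sum_{j\ge k}H^{k-1-j}\Pi_up_j,$$

where negative powers are taken on the range of $\Pi_u$. Hence $s\le C's/t$, with $C'$ independent of $t$. This is impossible for $t>C'$, so the iterates are unbounded although $0$ is a solution. ∎

By part (iii), any hypothesis that guarantees global convergence and is inherited by $\mathcal F$ implies (2.7). For (1.3), this can be checked directly.

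**Corollary 2.6.** *If (1.3) holds, then $r_*<1$, and in particular $\|A^{-1}\|<1$. If $\alpha\beta+(1+\beta)\delta=1$ and $0<\tau<1$, then (2.7) holds.*

*Proof.* We have $T(\zeta)^{-1}=(I+Y)(\zeta I-XY)^{-1}M_1^{-1}$. For $|\zeta|\ge1$, this gives

$$\|G(\zeta)\|\le|\varphi(\zeta)|\,\frac{(1+\beta)\delta}{1-\alpha\beta}.$$

Here $|\varphi(\zeta)|\le\bar\chi$, with strict inequality if $0<\tau<1$ and $\zeta\ne1$. ∎

**Remark 2.7.** Parts (i) and (ii) of Theorem 2.5 use only (2.5), so they hold for any nonsingular $Q$. For $\tau=1$ they cover one-step splitting methods for (1.1). The condition $\|H\|+\|Q^{-1}\|<1$ of [9, Corollary 3.4] implies $r_*<1$. The exact Douglas–Rachford method of [3] has $Q=2A/\gamma$ with $0<\gamma<2$, and it satisfies (2.7) when $\|A^{-1}\|\le1$.

For symmetric data, necessity can be proved for the given matrices themselves. If $A$ and $Q$ are symmetric, put

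$$a_+(r)=\lambda_{\min}\big((r-1)Q+A\big),\qquad a_-(r)=\lambda_{\min}\big((r+1)Q-A\big).$$

For symmetric $A$, the matrix $Q$ is symmetric if, for instance, $M_2=M_1^T$. We have

$$e^{-i\theta}T(re^{2i\theta})=\cos\theta\,\big((r-1)Q+A\big)+i\sin\theta\,\big((r+1)Q-A\big).$$

Since $\|Tv\|\ge|v^*Tv|$ for unit vectors $v$, it follows that

$$\sigma_{\min}(T(re^{2i\theta}))^2\ge a_+(r)^2\cos^2\theta+a_-(r)^2\sin^2\theta\qquad\text{if }a_\pm(r)\ge0.\tag{2.12}$$

Case (b) of the next theorem allows $\|A^{-1}\|>1$, and so goes beyond (2.7). Its sufficiency proof combines the potential of Noor et al. [13], a correction for the lagged term as in [11], and the error-bound technique of Luo and Tseng [10].

**Theorem 2.8.** *Let $A$ and $Q$ be symmetric, with $B:=2Q-A\succ0$. Suppose that either*

*(a) $A\succeq I$, or*

*(b) $\tau\ge1$ and $x^TAx>x^T|x|$ for all $x\ne0$.*

*Then (1.2) is globally convergent if and only if $|2\tau-1|<\lambda_{\min}(B)$. In that case the convergence is R-linear.*

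*Proof.* The function $f(x)=\frac12x^TAx-\frac12x^T|x|-b^Tx$ has gradient $F$. In case (a) it is convex. In case (b) it is coercive, so $\Sigma\ne\emptyset$ for every $b$.

Suppose first that $\chi<\lambda_{\min}(B)$. In case (a), the eigenvalues of $Q^{-1}A$ lie in $(0,2)$, so $\rho(H)<1$. By (2.6) and (2.12), $\|G(\zeta)\|<1$ for $|\zeta|=1$, $\zeta\ne1$. Lemma 2.2 and Theorem 2.5(i) now apply.

In case (b), write $s_k=\Delta u^{(k)}$ and $V_k=f(u^{(k)})+\frac12(\tau-1)\|s_k\|^2$. The inequality $f(x+s)\le f(x)+F(x)^Ts+\frac12s^T(A+I)s$ and (2.8) give

$$f(u^{(k+1)})-f(u^{(k)})\le-\tfrac12s_{k+1}^T(B-I)s_{k+1}+(\tau-1)\|s_k\|\,\|s_{k+1}\|.$$

Hence

$$V_{k+1}\le V_k-\tfrac12\big(\lambda_{\min}(B)-\chi\big)\|s_{k+1}\|^2.\tag{2.13}$$

Thus the iterates are bounded, $V_k$ decreases to a limit $V_\infty$, and $s_k\to0$.

Let $\bar u_k$ be a point of $\Sigma$ nearest to $u^{(k)}$. Since $F(\bar u_k)=0$ and $F$ is Lipschitz, Lemma 2.4 gives

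$$|V_k-f(\bar u_k)|\le C(\|s_k\|^2+\|s_{k+1}\|^2).$$

The part of $\Sigma$ in each closed orthant is convex, and $f$ is constant on it. So $f$ takes finitely many values on $\Sigma$, and $f(\bar u_k)=V_\infty$ for large $k$. By (2.13),

$$V_{k+1}-V_\infty\le V_k-V_\infty\le C'(V_{k-1}-V_{k+1}).$$

Therefore $V_k-V_\infty$ decays geometrically. By (2.13), so does $s_k$, and $u^{(k)}$ converges R-linearly.

Conversely, suppose that $\lambda:=\lambda_{\min}(B)\le\chi$, and let $v$ be a real eigenvector for $\lambda$. Put

$$t=-\frac{\lambda}{2\tau-1}\in[-1,1],\qquad p=\frac{t|v|-v}2,\qquad q=\frac{t|v|+v}2.$$

Then $q-p=v$ and $|q|-|p|=tv$. The sequence $p,q,p,q,\ldots$ satisfies (2.5) exactly when

$$B(q-p)=-(2\tau-1)(|q|-|p|),\qquad2b=(Ap-|p|)+(Aq-|q|).$$

The first equation holds, and we define $b$ by the second.

It remains to check solvability in case (a). For this $b$, the function $f$ is the average of two convex functions with stationary points $p$ and $q$, so it is bounded below. A quadratic that is bounded below on a polyhedron attains its minimum there [4]. Applying this in each orthant gives a minimizer of $f$, which solves (1.1). ∎

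The next result determines the worst-case convergence factor, and the factors that can be reached by tuning $\tau$.

**Theorem 2.9.** *Let $A$ be symmetric and $Q$ symmetric positive definite. For $r>0$, one has $r_*<r$ if and only if*

$$|\varphi(r)|<a_+(r)\quad\text{and}\quad|\varphi(-r)|<a_-(r).\tag{2.14}$$

*If $r_*<1$, then $r_*$ is the largest convergence factor of (1.2) over all $b$ and all initial triples. For $0<r<1$, some $\tau$ gives $r_*<r$ if and only if*

$$a_\pm(r)>0\quad\text{and}\quad(1+r)a_+(r)+(1-r)a_-(r)>2.$$

*Proof.* If (2.14) holds, then $rQ\pm(Q-A)\succ0$, so $\rho(H)<r$. By (2.6) and (2.12), the circle $|\zeta|=r$ misses $\Lambda$. Lemma 2.2 then gives $r_*<r$.

Both inequalities in (2.14) hold for large $r$. If one fails at $r$, it therefore becomes an equality at some $r'\ge r$. This gives $\zeta\in\{r',-r'\}$, a sign $\epsilon$ and a real unit vector $v$ with $T(\zeta)v=\epsilon\varphi(\zeta)v$. Hence $\zeta\in\Lambda$ and $r_*\ge r'\ge r$.

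For $r=r_*\in(0,1)$, this construction has $r'=r_*$. The sequence $u^{(k)}=\epsilon\mathbf 1+\zeta^kv$ satisfies (2.5) with $b=\epsilon A\mathbf 1-\mathbf 1$, and its factor is $r_*$. Theorem 2.5(ii) gives the upper bound.

Finally, fix $r\in(0,1)$. As $\tau$ varies, $(\varphi(r),\varphi(-r))$ traces the line $(1+r)\xi_1+(1-r)\xi_2=2$. The last condition in the statement says that this line meets the open rectangle defined by (2.14). ∎

We turn to nonsymmetric problems. For $1\le h\le L$, let $\mathcal C(h,L)$ consist of all decompositions $A=A_1+A_2$, in any dimension, with $A_1$ symmetric, $hI\preceq A_1\preceq LI$ and $A_2+A_2^T\succeq0$. Taking $A_2$ skew-symmetric gives the HSS splitting. For linear systems every positive shift gives convergence [1]. For the AVE there is a threshold.

**Theorem 2.10.** *Let $M_i=\omega I+A_i$ with $\omega>0$. Suppose that $\chi>0$ and $\chi^2/h^2+1/\chi^2\le2$, which holds for $\tau=1$ and, more generally, for $1\le\chi\le h$. Then (1.2) is globally convergent for every member of $\mathcal C(h,L)$ if and only if*

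$$\omega>\chi\kappa,\qquad\kappa:=\frac{h+L}{2\sqrt{hL}}.$$

*In that case the convergence is R-linear.*

*Proof.* Here $S=2\omega I$, $N_1=\omega I-A_2$ and $N_2=\omega I-A_1$. The Cayley transforms $X$ and $Y$ satisfy $\|X\|<1$ and $\|Y\|\le1$, so $\rho(H)<1$. Moreover, $2\omega T(\zeta)=\zeta M_1M_2-N_2N_1$.

Let $\zeta=e^{2i\theta}$, $c=\cos\theta$ and $s=\sin\theta$. For a unit vector $w\in\mathbb C^n$, put $p=\bar\zeta M_1w$ and $q=N_2w$. Then

$$2\omega T(\zeta)^*w=\omega(p-q)+A_2^T(p+q),$$

and

$$\|p\|^2-\|q\|^2=4\omega\,w^*A_1w,\qquad\|p+q\|^2=4\big(\omega^2c^2+s^2\|A_1w\|^2\big).$$

Taking the real part of the inner product of the first identity with $p+q$ gives

$$\|T(\zeta)^*w\|\ge\frac{\omega\,w^*A_1w}{\sqrt{\omega^2c^2+s^2\|A_1w\|^2}}.$$

From $(LI-A_1)(A_1-hI)\succeq0$ we get $\|A_1w\|^2+hL\le(h+L)w^*A_1w$. This implies the Kantorovich inequality $\|A_1w\|\le\kappa\,w^*A_1w$. If $\omega>\chi\kappa$ and $s\ne0$, we conclude that

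$$\|G(\zeta)\|^2\le(c^2+\chi^2s^2)\Big(\frac{c^2}{h^2}+\frac{\kappa^2s^2}{\omega^2}\Big)<\frac{c^4}{h^2}+\Big(\frac{\chi^2}{h^2}+\frac1{\chi^2}\Big)c^2s^2+s^4\le1.$$

Sufficiency follows from Lemma 2.2 and Theorem 2.5(i).

For necessity, take

$$A_1=\frac12\begin{bmatrix}L+h&L-h\\L-h&L+h\end{bmatrix},\qquad A_2=\omega t\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad D=\operatorname{sign}(2\tau-1)\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

Since $T(-1)=-\omega I-A_1A_2/\omega$, we find

$$\det\big(T(-1)-\varphi(-1)D\big)=hLt^2+\chi(L-h)t+\omega^2-\chi^2.$$

The minimum over real $t$ is $\omega^2-\chi^2\kappa^2$. If $\omega\le\chi\kappa$, choose $t$ so that the determinant vanishes, and let $v$ be a real unit null vector. Then $u^{(k)}=D\mathbf 1+(-1)^kv$ is a nonconvergent solution of (2.5) for $b=AD\mathbf 1-\mathbf 1$, although $D\mathbf 1\in\Sigma$. ∎

Our last result shows that triangular splittings suffice whenever $\|A^{-1}\|<1$, with no definiteness assumption. For large $\omega$, the method moves approximately along $-A^TF(x)$, a direction used in [16].

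**Theorem 2.11.** *Let $\sigma:=\sigma_{\min}(A)>1$ and $\tau\in\mathbb R$. Let $L_0$ be the strictly lower triangular part of $A-A^T$, and take $M_1=\omega I+L_0$ and $M_2=-M_1^T$. Then $r_*<1$ whenever*

$$\omega>\|A\|\max\Big\{\sqrt{\bar\chi},\ \frac{5\|L_0\|}{\sigma-1}\Big\}.$$

*Proof.* We have $S=-A^T$ and $Q=M_1A^{-T}M_1^T$. Put $R=M_1/\omega$, $\eta=\|L_0\|/\omega<1/5$ and $T_0(\zeta)=(\zeta-1)\omega^2A^{-T}+A$. Then

$$T(\zeta)=RT_0(\zeta)R^T+(A-RAR^T).$$

The singular values of $T_0(\zeta)$ are $s|1+g(\zeta-1)|$, where $s$ runs over the singular values of $A$ and $g=\omega^2/s^2\ge\bar\chi$. For $\zeta=e^{2i\theta}$,

$$|1+g(\zeta-1)|^2=\cos^2\theta+(2g-1)^2\sin^2\theta.$$

Thus $|1+g(\zeta-1)|\ge\psi(\zeta):=\max\{1,|\varphi(\zeta)|\}$ on the unit circle. The zero $1-1/g$ lies in $\mathbb D$, so the maximum principle extends this inequality to $|\zeta|\ge1$. For such $\zeta$,

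$$\sigma_{\min}(T(\zeta))\ge(1-\eta)^2\sigma\psi(\zeta)-3\eta\|A\|\ge(\sigma-5\eta\|A\|)\psi(\zeta)>|\varphi(\zeta)|.$$

Hence $\Lambda\subset\mathbb D$. ∎

## 3. Numerical examples

All values in this section come from closed-form expressions.

**Example 3.1.** Consider [2, Example 3.2] with $\mu=2$. Here $A$ is the five-point Laplacian on an $m\times m$ grid plus $2I$, $M_1=6I$, and $M_2$ is the tridiagonal part of $A$. The matrices $Q$ and $Q-A$ are symmetric and commute. Their joint eigenvalues are

$$\frac{6(6-s)}{6+t},\qquad\frac{t(s+t)}{6+t},\qquad s,t\in\Big\{2\cos\frac{j\pi}{m+1}:1\le j\le m\Big\}.$$

For $1/3\le r\le1$, the eigenvalues of $rQ\mp(Q-A)$ are nonincreasing in $s$. At $s=2$ they equal, respectively,

$$3r-1+\frac{(2-t)(3r+3+t)}{6+t},\qquad(6+t)+\frac{24(1+r)}{6+t}-10.$$

Hence $a_+(r)\ge3r-1$ and $a_-(r)\ge4\sqrt{6(1+r)}-10$, with equality in the limit $m\to\infty$.

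In this limit $(\alpha,\beta,\delta)\to(1/3,1,1/6)$, so (1.3) allows $\tau\in(-0.5,1.5)$. The exact range from Theorem 2.8 tends to $|2\tau-1|<8\sqrt3-10$, which is approximately $(-1.428,2.428)$.

For $\tau=1$, the worst-case factor tends to $2/3$. For $\tau=1.42$ and $r=0.56$, the left sides of (2.14) are $0.67$ and $2.17$, while the right sides are at least $0.68$ and $2.23$. The factor is then below $0.56$ for every grid, right-hand side and initial triple. Taking $\tau>1$ thus provably improves the worst case on fine grids.

**Example 3.2.** Take the HSS splitting with $\tau=1$, and let $h$ and $L$ be the extreme eigenvalues of $A_1$. Condition (1.3) becomes $h>1$ and $\omega^2+(h-1)\omega>L$. For $h=4$ and $L=400$, it requires $\omega$ to exceed about $18.56$, whereas the exact threshold for the class is $5.05$. For $h=1$, condition (1.3) never holds, but Theorem 2.10 gives R-linear convergence for every solvable $b$ when $\omega>(1+L)/(2\sqrt L)$.

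**Example 3.3.** Let $n$ be even, and take

$$A=I_{n/2}\otimes\begin{bmatrix}3&5/2\\5/2&3\end{bmatrix},\qquad b=\mathbf 1.$$

Here $\|A^{-1}\|=2$. Each block has exactly the solutions $(2/9,2/9)$, $(6/7,-2/7)$ and $(-2/7,6/7)$, so (1.1) has $3^{n/2}$ solutions. Checking the four quadrants shows that $x^TAx>x^T|x|$ for $x\neq0$.

Let $M_1$ be the lower triangular part of $A$, and let $M_2=M_1^T$. Then $\lambda_{\min}(2Q-A)=(61-5\sqrt{61})/12$. By Theorem 2.8(b), for $\tau\ge1$ the method is globally convergent exactly when

$$\tau<\frac{73-5\sqrt{61}}{24}\approx1.4145.$$

## 4. Concluding remarks

Condition (2.7) strictly weakens the hypothesis of [2, Theorem 2.4] and yields R-linear convergence without uniqueness. It is the weakest sufficient condition that is inherited by $\mathcal F$.

For a single problem, (2.7) need not be necessary, as Example 3.3 shows. An exact criterion for an individual nonsymmetric problem remains open, as does the exact HSS threshold outside the parameter range of Theorem 2.10. Our results concern convergence from all initial triples, and they do not cover the convergence from selected starting points observed in [2, Example 3.5]. Further classes of AVEs with many solutions are surveyed in [7].

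## References

[1] Z.-Z. Bai, G.H. Golub, and M.K. Ng. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.*, 24:603–626, 2003.

[2] F.B. Balani and F.P.A. Beik. A new class of fixed-point methods for solving absolute value equations. *Electron. J. Linear Algebra*, 42:484–498, 2026.

[3] C. Chen, D. Yu, and D. Han. Exact and inexact Douglas–Rachford splitting methods for solving large-scale sparse absolute value equations. *IMA J. Numer. Anal.*, 43:1036–1060, 2023.

[4] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3:95–110, 1956.

[5] D. Hinrichsen and A.J. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. *Systems Control Lett.*, 8:105–113, 1986.

[6] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

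[7] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P.M. Pardalos. An overview of absolute value equations: From theory to solution methods and challenges. *Comput. Optim. Appl.*, 93:435–488, 2026.

[8] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26:57–95, 2016.

[9] X. Li and C. Chen. A generalization of the Newton-based matrix splitting iteration method for generalized absolute value equations. arXiv:2309.09520, 2023.

[10] Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM J. Optim.*, 2:43–54, 1992.

[11] Y. Malitsky and M.K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 30:1451–1472, 2020.

[12] O.L. Mangasarian and R.R. Meyer. Absolute value equations. *Linear Algebra Appl.*, 419:359–367, 2006.

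[13] M.A. Noor, J. Iqbal, K.I. Noor, and E. Al-Said. On an iterative method for solving absolute value equations. *Optim. Lett.*, 6:1027–1033, 2012.

[14] D.K. Salkuyeh. The Picard–HSS iteration method for absolute value equations. *Optim. Lett.*, 8:2191–2202, 2014.

[15] H. Wang and Y. Xia. A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations. arXiv:2608.24346, 2026.

[16] J. Xie, H. Qi, and D. Han. Randomized iterative methods for generalized absolute value equations: Solvability and error bounds. arXiv:2405.04091, 2024.

[17] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 11:228–238, 1966.

[18] H.-Y. Zhou, S.-L. Wu, and C.-X. Li. Newton-based matrix splitting method for generalized absolute value equation. *J. Comput. Appl. Math.*, 394:113578, 2021.

[19] M.-Z. Zhu and Y.-E Qi. The nonlinear HSS-like iteration method for absolute value equations. arXiv:1403.7013, 2014.
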